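# Exact Acyclicity Thresholds for Cluster-level Causal Graphs with Soft Assignments

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal recommender can be made scalable by learning a directed acyclic graph (DAG) on $K$ latent clusters, and deriving the item-level graph from soft cluster assignments and a threshold. However, the item-level graph need not inherit acyclicity. In this paper, we determine for every cluster DAG the smallest threshold that makes the item-level graph acyclic under all assignments. Apart from two trivial cases, it is found by matching the rotation number of an explicit circle map with a rational invariant of the DAG, which we compute in polynomial time. For $K\ge3$ clusters, the worst case is exactly $1-1/\big(4\cos^2\frac{\pi}{\lceil K/2\rceil+2}\big)$. This is also the optimal winning probability of arbitrarily long cycles of nontransitive dice with $K$ face values. Finally, we find all numbers that occur as thresholds. Besides $0$ and $1/4$, they are indexed by the rationals in $(0,1/2]$, and their closure is a Cantor set. The classical constants for nontransitive dice correspond to the unit fractions.

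## I. Introduction

Causal discovery over a large catalogue needs some form of compression. The Causer model of Wang et al. [1] gives each item $a$ a probability vector $p_a$ over $K$ clusters, and learns an acyclic cluster-level matrix $W^c$. Item $a$ is then treated as a cause of item $b$ when $p_a^TW^cp_b>\epsilon$. The identifiability theorem of [1] concerns an objective that constrains the item-level graph to be acyclic, whereas the objective that is trained constrains only $W^c$.

These two constraints are different. Take five clusters with edges $1\to2\to3\to4\to5$ and $1\to5$. Let $\varphi=(\sqrt5-1)/2$, let $e_j$ be the unit vector of cluster $j$, and consider three items
$$p_a=e_3,\qquad p_b=\varphi e_4+(1-\varphi)e_1,\qquad p_d=\varphi e_2+(1-\varphi)e_5 .$$
Each of the relations $a\to b$, $b\to d$ and $d\to a$ has weight $\varphi\approx0.618$. At $\epsilon=0.6$, the three items cause one another in a circle. If the edge $1\to5$ is deleted, we will see that no catalogue has a cycle even at $\epsilon=0.5$. This leads to our question: "Given the cluster graph, which thresholds guarantee that the item graph is acyclic?"

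There are three obstacles. (1) The number of items is unbounded, so cycles of all lengths must be controlled at once. (2) The constraints are bilinear and nonconvex, and even the threshold that excludes self-loops is NP-hard to compute. (3) The known bounds for nontransitive dice use a total order on the face values, which a general DAG does not provide.

For (3), we use local exchange arguments to reduce every cycle to a walk on pairs of clusters. For (2), we show that the remaining constraints iterate a single circle map, and that this map can be replaced by a rigid rotation without any error. For (1), the resulting linear problem has a short optimal solution that can be found efficiently.

Our contributions are the following.

- We give the exact threshold of every DAG (Theorem 1), and a polynomial-time algorithm for it.
- We determine the set of all thresholds and describe its closure (Theorem 2).
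- We obtain the sharp bound in terms of the longest path, which solves the nontransitive dice problem with a bounded number of face values (Theorem 3).

Section II fixes the definitions, and Section III contains the results and their proofs. Section IV discusses earlier work, Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. Cluster-level Causal Graphs

Let $D$ be a DAG on $K$ clusters, with edge set $E$ and adjacency matrix $W^c\in\{0,1\}^{K\times K}$. Its *height* $h$ is the number of vertices of a longest directed path. For probability vectors $p,q$ on the clusters, put $w(p,q)=p^TW^cq$. A catalogue is a finite family $(p_a)$ of such vectors. Its item graph has an edge $a\to b$ when $w(p_a,p_b)>\epsilon$.

**Definition 1.** An *$\epsilon$-cycle* is a sequence of probability vectors $p_0,\dots,p_{m-1}$ with $w(p_i,p_{i+1})\ge\epsilon$ for all $i$ modulo $m$. The *threshold* $\tau(D)$ is the supremum of the $\epsilon$ for which an $\epsilon$-cycle exists.

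The item graph is acyclic for every catalogue if and only if $\epsilon\ge\tau(D)$. We call such an $\epsilon$ *safe*. Ignoring self-loops does not change this, because a cycle can be repeated on new items. Requiring strictly positive assignments, as a softmax does, does not change it either, because $w$ is continuous.

If $h=1$, then $\tau(D)=0$. If $h=2$, then $\tau(D)=1/4$. Indeed, let $\sigma(p)$ be the mass of $p$ on clusters with an outgoing edge. Then $w(p,q)\le\sigma(p)(1-\sigma(q))$, so the product of the weights around a cycle is at most $4^{-m}$. The uniform vector on the ends of an edge attains $w(p,p)=1/4$. **From now on we assume $h\ge3$.**

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $w(p,q)$ | item-level weight |
| $\tau(D)$ | smallest safe threshold |
| $f_\epsilon,\ \rho(\epsilon)$ | the circle map and its rotation number |
| $\Phi(k/n)$ | the solution $\epsilon$ of $f_\epsilon^n(0)=k$ |
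| $\alpha(D)$ | the rate of $D$ (Section III-B) |
| $\pi_n$ | $1-1/\big(4\cos^2\frac{\pi}{n+2}\big)$ |

### B. Rotation Numbers

A *lift* is a continuous, strictly increasing map $f:\mathbb R\to\mathbb R$ with $f(x+1)=f(x)+1$. We write $f^n$ for its $n$th iterate, and use two classical facts [15, Ch. 11].

- **(R1)** The rotation number $\rho(f)=\lim_n f^n(x)/n$ exists, does not depend on $x$, and is monotone in $f$.
- **(R2)** For integers $k$ and $n\ge1$, we have $\rho(f)\ge k/n$ if and only if $f^n(x)\ge x+k$ for some $x$. The same holds with both inequalities reversed.

For $0<\epsilon<1$, let $f_\epsilon$ be the lift with
$$f_\epsilon(x)=\begin{cases}(1-\epsilon)/(1-x), & 0\le x\le\epsilon,\\ 2-\epsilon/x, & \epsilon\le x\le1,\end{cases}\tag{1}$$
and put $\rho(\epsilon)=\rho(f_\epsilon)\ge0$. Checking the two branches shows that, for $x,y\in[0,1]$,
$$1-(1-x)y\ge\epsilon\iff y\le f_\epsilon(x),\tag{2}$$
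$$x(1-y)\ge\epsilon\iff y\le f_\epsilon(x)-1.\tag{3}$$

The value $f_\epsilon(x)$ is jointly continuous, and strictly decreasing in $\epsilon$. Hence the same is true of $f_\epsilon^n(x)$. We have $f_{1/2}^n(0)=n/2$. We also have $f_{3/4}^n(0)<1/2$, because $f_{3/4}$ fixes $1/2$. So for every fraction $k/n\in(0,1/2]$, the equation $f_\epsilon^n(0)=k$ has a unique solution $\Phi(k/n)\in[1/2,3/4)$, and
$$f_\epsilon^n(0)\ge k\iff\epsilon\le\Phi(k/n).\tag{4}$$
A solution for $(k,n)$ is also one for $(jk,jn)$, so $\Phi$ depends only on the fraction. Moreover, $\rho(\Phi(k/n))=k/n$. Since $\rho$ is nonincreasing, $\Phi$ is strictly decreasing.

## III. The Acyclicity Threshold

### A. Pair-level Graph

A *state* is an ordered pair $(u,v)$ of clusters, and it is *pure* if $u=v$. There is a *move* from $(u,v)$ to $(u',v')$ whenever $v\to u'$ is an edge of $D$. The move has *cost* $0$ if $u\to u'$ and $v\to v'$ are edges too, and cost $1$ otherwise.

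Let $C$ be a closed walk of moves, indexed periodically by $\mathbb Z$. Write $s_i=(u_i,v_i)$ for its states and $\kappa_i$ for the cost of the move from $s_i$ to $s_{i+1}$.

**Definition 2.** For a lift $f$, the walk $C$ is *$f$-feasible* if there are levels $x_i\in[0,1]$, with the same period as $C$, such that
$$x_{i+1}\le f(\bar x_i)-\kappa_i\quad\text{for all }i.\tag{5}$$
Here $\bar x_i=1$ if $s_i$ is pure, and $\bar x_i=x_i$ otherwise.

One can picture a battery of capacity one. It is charged by $f$ at every move, pays the cost of the move, and is refilled at pure states.

**Lemma 1.** *Let $1/2<\epsilon<1$. An $\epsilon$-cycle exists if and only if some closed walk is $f_\epsilon$-feasible. For such a walk, the vectors*
$$p_i=(1-x_i)e_{u_i}+x_ie_{v_i}\tag{6}$$
*form an $\epsilon$-cycle.*

*Proof.* The vector (6) is unchanged if $x_i$ is replaced by $\bar x_i$. Thus $w(p_i,p_{i+1})\ge\bar x_i(1-x_{i+1})$ for every move, and $w(p_i,p_{i+1})\ge1-(1-\bar x_i)x_{i+1}$ for a move of cost $0$. By (2) and (3), a feasible walk gives an $\epsilon$-cycle.

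Conversely, suppose that an $\epsilon$-cycle exists. By repeating it, we may assume that its length is $m\ge3$. Among all $\epsilon$-cycles of length $m$, choose one with the smallest total support size.

Every $p_i$ is supported on at most two clusters. Otherwise there is a vector $z\ne0$, supported within the support of $p_i$, with $\sum_j z_j=0$ and $w(p_{i-1},z)=0$. Choose its sign so that $w(z,p_{i+1})\ge0$. Moving $p_i$ in the direction $z$ until a coordinate vanishes contradicts minimality.

Call a cluster $j$ in the support of $p_i$ an *entry* if $w(p_{i-1},e_j)\ge\epsilon$, and an *exit* if $w(e_j,p_{i+1})\ge\epsilon$. By averaging, there are an entry $u_i$ and an exit $v_i$. If the support has one element, then $u_i=v_i$, and we put $x_i=0$. If it has two, no cluster is both an entry and an exit, since that cluster could replace $p_i$. In this case the support is $\{u_i,v_i\}$, $u_i$ is not an exit, $v_i$ is not an entry, and we put $x_i=p_i(v_i)$. In both cases (6) holds.

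It remains to check that consecutive states are joined by a move satisfying (5). We drop the index $i$, use primes for $i+1$, and write $w=w(p,p')\ge\epsilon$. There are four cases.

- *Both states are pure.* Then $v\to u'$, and $w=1=\bar x(1-x')$.
- *Only the first is pure.* Then $v\to u'$ and $v\not\to v'$, so $w=1-x'=\bar x(1-x')$.
- *Only the second is pure.* Then $v\to u'$ and $u\not\to u'$, so $w=x=\bar x(1-x')$.

In these three cases, (3) gives (5) whatever the cost is.

- *Neither is pure.* First, $u\not\to v'$, since otherwise $e_u,e_{v'}$ could replace $p,p'$.

  Suppose that $v\not\to u'$. Since $u'$ is an entry, $1-x\ge\epsilon$. Since $v$ is an exit, $x'\ge\epsilon$. Then
  $$w\le(1-x)(1-x')+xx'=\tfrac12+\tfrac12(1-2x)(1-2x')<\tfrac12,$$
  which is impossible. So $v\to u'$.

  Now consider the two possible edges $u\to u'$ and $v\to v'$. If only the first is present, then $w=1-x'=w(e_u,p')$, making $u$ an exit. If only the second is present, then $w=x=w(p,e_{v'})$, making $v'$ an entry. Hence both or neither are present. If both are, then $w=1-(1-x)x'$ and the cost is $0$. If neither is, then $w=x(1-x')$ and the cost is $1$. So (5) follows from (2) or (3). ∎

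### B. The Rate of a Cluster Graph

A *window* of a closed walk is a stretch $s_i,\dots,s_j$, with $i<j$, in which none of $s_{i+1},\dots,s_{j-1}$ is pure. Its length is $\ell=j-i$, and its cost is $r=\kappa_i+\dots+\kappa_{j-1}$. A window may go around the walk several times. We define the *rates*
$$\alpha(C)=\sup_{\text{windows of }C}\frac{r-1}{\ell},\qquad\alpha(D)=\inf_C\alpha(C).$$

**Lemma 2.** *For any lift $f$, a closed walk is $f$-feasible if and only if $f^\ell(0)\ge r-1$ for all its windows. In particular, $C$ is feasible for $x\mapsto x+\beta$ if and only if $\alpha(C)\le\beta$.*

*Proof.* Iterating (5) along a window gives $0\le x_j\le f^\ell(1)-r=f^\ell(0)-(r-1)$.

Conversely, let $x_j$ be the smaller of $1$ and the infimum of $f^\ell(1)-r$ over the windows ending at index $j$. These levels are periodic and lie in $[0,1]$. If $\bar x_j=1$, then (5) at $j$ follows from the window $s_j,s_{j+1}$. Otherwise $s_j$ is not pure and $x_j$ equals the infimum. Every window ending at $j$ then extends by one move, so $x_{j+1}\le f(f^\ell(1)-r)-\kappa_j$. Taking the infimum gives (5). ∎

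**Lemma 3.** *The rate $\alpha(D)$ is attained by a closed walk of length at most $K^2$. It is a fraction with denominator at most $K^2$, and*
$$1/\lceil h/2\rceil\le\alpha(D)\le1/2 .$$

*Proof.* Let $C$ have length $m$, and take levels showing that it is feasible for $x\mapsto x+\alpha(C)$. Suppose that $s_i=s_j$ with $i<j<i+m$. Replacing $(i,j)$ by $(j,i+m)$ if necessary, we may assume $x_i\le x_j$. The shorter closed walk $s_i,\dots,s_{j-1}$ is feasible with the same levels, so its rate is at most $\alpha(C)$. Hence $\alpha(D)$ is a minimum over the finitely many walks with distinct states, for which $m\le K^2$.

If $C$ has a pure state, all its windows have length at most $m$. Otherwise, let $R$ be the cost of one full turn. Every window consists of a window of length $\ell\le m$ and $j\ge0$ full turns. The ratio $(r-1+jR)/(\ell+jm)$ lies between $(r-1)/\ell$ and $R/m$, and tends to $R/m$. Therefore
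$$\alpha(C)=\max\Big\{\frac Rm,\ \max_{\ell\le m}\frac{r-1}\ell\Big\}.\tag{7}$$
In both cases the denominator is at most $m$.

For the upper bound, a path $a\to b\to d$ gives the closed walk $(b,b),(d,a)$. Its windows have $r\le\ell\le2$.

For the lower bound, let $n=\lceil h/2\rceil$ and suppose that $\alpha(C)<1/n$. We find a path of $D$ with at least $2n$ edges, contradicting $h\le2n$. Observe that if the moves from $s_i$ to $s_j$ have total cost at most $1$, then $D$ contains a path
$$v_i\to\dots\to v_t\to u_{t+1}\to\dots\to u_j\tag{8}$$
with $j-i$ edges. Here $t$ is the index of the move of cost $1$, or any index in $[i,j)$ if there is none.

- *$C$ has no pure state.* By (7), the average cost of $2n$ consecutive moves is $2nR/m<2$. Some $2n$ consecutive moves therefore have cost at most $1$, and (8) is the required path.
- *$C$ has a pure state.* Cut $C$ at its pure states into segments, and call a segment *heavy* if its cost is at least $2$. By (8), any other segment gives a path from its first cluster to its last. Since $D$ is acyclic, a heavy segment exists. A window of cost at least $2$ has length greater than $n$. So a heavy segment has more than $n$ moves, its first $n$ moves cost at most $1$, and so do its last $n$ moves. By (8), a path with $n$ edges starts at its first cluster, and a path with $n$ edges ends at its last cluster. The last cluster of a heavy segment is joined by a possibly empty path to the first cluster of the next heavy segment in the periodic walk. Concatenating gives a directed walk with at least $2n$ edges, and it is a path because $D$ is acyclic. ∎

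### C. Computing the Rate

**Algorithm 1: Rate of a cluster graph**

1. Sort the fractions $k/n\in(0,1/2]$ with $n\le K^2$.
2. To test $k/n$, build a graph on the pairs $(s,x)$, where $s$ is a state and $x\in\{0,1/n,\dots,1\}$. For each move from $s$ to $s'$, of cost $\kappa$, put $y=\bar x+k/n-\kappa$. If $y\ge0$, add an arc from $(s,x)$ to $(s',\min\{1,y\})$.
3. Accept $k/n$ if this graph has a directed cycle.
4. Return the smallest accepted fraction, found by binary search.

A cycle in step 3 is a feasible closed walk for $x\mapsto x+k/n$. Conversely, given a feasible closed walk, start at $(s_0,1)$ and follow it forever. By induction the level at step $i$ is at least $x_i$, so we never get stuck, and the finite graph has a cycle. By Lemmas 2 and 3, a fraction is accepted exactly when it is at least $\alpha(D)$, and the output is $\alpha(D)$.

**Efficiency.** There are $K^2|E|$ moves, so the algorithm takes $O(K^4|E|\log K)$ operations. The number of items plays no role.

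### D. Threshold Analysis

**Theorem 1.** *For every DAG of height at least $3$,*
$$\tau(D)=\Phi(\alpha(D)).$$
*Thus, if $\alpha(D)=k/n$, a threshold $\epsilon\in(0,1)$ is safe if and only if $f_\epsilon^n(0)\le k$. The value $\tau(D)$ is attained by a cycle of at most $K^2$ vectors, each supported on at most two clusters.*

Lemma 2 involves finite pieces of the orbit of $0$. For a general lift, the rotation number does not decide whether $f^n(0)\ge k$ in the borderline case $\rho(f)=k/n$. For $f_\epsilon$ it does.

**Lemma 4.** *Let $1/2<\epsilon<3/4$, $n\ge1$ and $k\in\mathbb Z$.*

*(i) $f_\epsilon^n(0)\ge k$ if and only if $\rho(\epsilon)\ge k/n$.*

*(ii) If $f_\epsilon^n(0)=k$, then $f_\epsilon^n(x)<x+k$ for some $x$.*

*Proof.* Put $c=1-\epsilon$ and $Q(x)=x^2-x+c$, which is positive because $c>1/4$. Let $\psi$ be the lift with $\psi(0)=0$ whose derivative on $[0,1]$ is proportional to $1/Q$. Put $g=\psi\circ f_\epsilon\circ\psi^{-1}$.

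For $0<x<\epsilon$, direct substitution gives $Q(f_\epsilon(x))=cQ(x)/(1-x)^2=f_\epsilon'(x)Q(x)$. Hence $g'(\psi(x))=1$. For $\epsilon<x<1$,
$$g'(\psi(x))=\frac{\epsilon}{x^2}\cdot\frac{Q(x)}{Q(1-\epsilon/x)}=\frac{\epsilon\,(x^2-x+c)}{cx^2-\epsilon x+\epsilon^2}.$$
The derivative of the last expression is
$$\frac{\epsilon(2\epsilon-1)\big(c-(1-x)^2\big)}{(cx^2-\epsilon x+\epsilon^2)^2},$$
which is positive because $(1-x)^2<c^2<c$. So $g$ is affine on $[0,\psi(\epsilon)]$ and strictly convex on $[\psi(\epsilon),1]$. Note that $\psi(\epsilon)=g^{-1}(1)$.

Let $S=\bigcup_{j=0}^n g^{-j}(\mathbb Z)$, which is finite modulo $1$, and let $I$ be an open interval between consecutive points of $S$. For $0\le j<n$, the interval $g^j(I)$ avoids $\mathbb Z\cup g^{-1}(\mathbb Z)$, so $g$ is increasing and convex on it. Hence
$$\delta(t)=g^n(t)-t-k$$
is convex on the closure of $I$. It is strictly convex there if $I\subset[\psi(\epsilon),1]$.

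The function $\delta$ is $1$-periodic, and $\delta(g(t))=g(g^n(t))-g(t+k)$ has the same sign as $\delta(t)$. So $\delta$ has the sign of $\delta(0)$ at every point of $S$. Also, $\delta(\psi(x))$ has the sign of $f_\epsilon^n(x)-x-k$.

If $f_\epsilon^n(0)<k$, then $\delta<0$ on $S$, and by convexity $\delta<0$ everywhere. By (R2), $\rho(\epsilon)<k/n$. The other direction of (i) is immediate from (R2).

If $f_\epsilon^n(0)=k$, then $\delta$ vanishes on $S$. It is therefore negative on each interval $I\subset[\psi(\epsilon),1]$, which proves (ii). ∎

*Proof of Theorem 1.* Let $1/2<\epsilon<3/4$. By Lemmas 2 and 4(i), a closed walk $C$ is $f_\epsilon$-feasible exactly when $\rho(\epsilon)\ge(r-1)/\ell$ for all its windows. That is,
$$C\text{ is }f_\epsilon\text{-feasible}\iff\alpha(C)\le\rho(\epsilon).\tag{9}$$
By Lemmas 1 and 3, an $\epsilon$-cycle exists exactly when $\alpha(D)\le\rho(\epsilon)$. By Lemma 4(i) and (4), this means $\epsilon\le\Phi(\alpha(D))$.

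An $\epsilon$-cycle is also a cycle for all smaller values, and $\Phi(\alpha(D))<3/4$. So there is no $\epsilon$-cycle with $\epsilon\ge3/4$. A path $a\to b\to d$ gives the $\frac12$-cycle $e_b,\ (e_a+e_d)/2$. This proves the formula.

The last cycle attains $\tau(D)$ when $\tau(D)=1/2$. Otherwise, apply (9) and (6) to the optimal walk of Lemma 3. ∎

So the threshold depends on the graph through a single fraction. We next show that every possible fraction occurs.

**Theorem 2.** *For every $k/n\in(0,1/2]$ there is a DAG on $2n-1$ clusters with rate $k/n$. Hence the thresholds of finite DAGs are exactly $0$, $1/4$ and the elements of*
$$\Sigma=\{\Phi(\beta):\beta\in\mathbb Q\cap(0,\tfrac12]\}.$$
*Every element of $\Sigma$ is algebraic, is a limit of larger elements, and is not a limit of smaller ones. The closure of $\Sigma$ is a Cantor set.*

*Proof.* Put $\kappa_0=1$, and $\kappa_i=\lfloor(i+1)k/n\rfloor-\lfloor ik/n\rfloor$ for $1\le i<n$. Then $\kappa_i\in\{0,1\}$, $\kappa_{n-1}=1$ and $\sum_i\kappa_i=k+1$.

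The graph $H_{k,n}$ has a cluster $o$, and clusters $a_i,b_i$ for $1\le i<n$. We write $a_0=b_0=a_n=b_n=o$. For $0\le i<n$, its edges are
$$b_i\to a_{i+1},\qquad\text{and also}\quad a_i\to a_{i+1},\ \ b_i\to b_{i+1}\quad\text{if }\kappa_i=0 .$$
The order $b_1,\dots,b_{n-1},o,a_1,\dots,a_{n-1}$ is topological, and the path $b_{n-1}\to o\to a_1$ shows that $h\ge3$.

The states $(a_i,b_i)$ form a closed walk with costs $\kappa_i$. Taking the fractional parts of $ik/n$ as levels shows that it is feasible for $x\mapsto x+k/n$. So $\beta:=\alpha(H_{k,n})\le k/n$.

Suppose that $\beta<k/n$, and let $C$ attain $\beta$. Give $a_i$ and $b_i$ the *grade* $i$ modulo $n$, so that every edge raises the grade by one. Since $\beta<1/2$, no window has $\ell=r=2$. Every state of $C$ is therefore pure or an end of a move of cost $0$. Such a move has edges $u\to u'$, $v\to u'$ and $v\to v'$. It follows that the two clusters of each state have the same grade, and that this grade increases by one at each move.

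Let $\epsilon=\Phi(\beta)>\Phi(k/n)\ge1/2$. Since $\rho(\epsilon)=\beta$, the walk $C$ is $f_\epsilon$-feasible by (9). The $\epsilon$-cycle (6) then contains consecutive vectors
$$p_i=(1-y_i)e_{a_i}+y_ie_{b_i},\qquad0\le i\le n .$$
As $p_0=p_n=e_o$, we may take $y_0=1$ and $y_n=0$. By construction, $w(p_i,p_{i+1})$ equals $1-(1-y_i)y_{i+1}$ if $\kappa_i=0$, and $y_i(1-y_{i+1})$ if $\kappa_i=1$. By (2) and (3), $y_{i+1}\le f_\epsilon(y_i)-\kappa_i$. Thus
$$0=y_n\le f_\epsilon^n(1)-(k+1)=f_\epsilon^n(0)-k,$$
contradicting (4). So the rate is $k/n$, and Theorem 1 gives the set of thresholds.

Now let $\tau=\Phi(k/n)$. It is algebraic, because $\{\tau\}$ is a semialgebraic set defined over $\mathbb Q$. We examine its two sides.

- *From above.* Let $\tau<\epsilon<3/4$. By (4) and Lemma 4(i), $\rho(\epsilon)<k/n$. Any rational $\beta$ strictly between these two numbers satisfies $\tau<\Phi(\beta)<\epsilon$.
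- *From below.* We may assume $\tau>1/2$. By Lemma 4(ii), $f_\tau^n(x)<x+k$ for some $x$. This inequality persists for all $\epsilon<\tau$ close enough to $\tau$, so $\rho(\epsilon)=k/n$ for these $\epsilon$ by (R1) and (R2). None of them lies in $\Sigma$, since $\rho(\Phi(\beta))=\beta$.

The closure of $\Sigma$ is compact. It has no isolated points by the first statement, and contains no interval by the second. ∎

Finally, we identify the worst graphs of a given height.

**Theorem 3.** *If $D$ has height $h\ge3$, then $\tau(D)\le\pi_{\lceil h/2\rceil}$, with equality when $D$ is transitive. In particular, the largest threshold on $K\ge3$ clusters is $\pi_{\lceil K/2\rceil}$.*

*Proof.* We first check that $\Phi(1/n)=\pi_n$ for $n\ge2$. Let $\epsilon=\pi_n$ and $\theta=\pi/(n+2)$. For $0\le j\le n$, put
$$x_j=\frac{\sin j\theta}{2\cos\theta\,\sin(j+1)\theta},\qquad\text{so that}\qquad1-x_j=\frac{\sin(j+2)\theta}{2\cos\theta\,\sin(j+1)\theta}.$$
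Then $x_j\in[0,1]$, $x_0=0$, $x_n=1$, and $(1-x_j)x_{j+1}=1-\epsilon$ for $j<n$. The last identity forces $x_j\le\epsilon$ and $x_{j+1}=f_\epsilon(x_j)$. Hence $f_\epsilon^n(0)=1$.

Now let $n=\lceil h/2\rceil$. Lemma 3 and Theorem 1 give $\tau(D)\le\Phi(1/n)$. If $D$ is transitive, a longest path spans a complete DAG on $h\ge2n-1$ vertices, which contains $H_{1,n}$. Adding clusters or edges cannot decrease the threshold, so Theorem 2 gives equality. ∎

For the complete DAG, $w(p,q)=\Pr(X<Y)$, where $X\sim p$ and $Y\sim q$ are independent. Theorem 3 therefore says that any cyclic sequence of independent dice with values in a common set of $K\ge3$ numbers satisfies
$$\min_i\Pr(X_i<X_{i+1})\le\pi_{\lceil K/2\rceil},\tag{10}$$
and that this is sharp when arbitrary face probabilities are allowed. Exceeding $\pi_n$ requires $2n+1$ distinct values, however many dice are used. For example, exceeding the $2/3$ of Efron's dice requires nine.

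*Remark.* (1) By the Motzkin–Straus theorem [19], $\max_pw(p,p)=\frac12(1-1/\omega)$, where $\omega$ is the clique number of the underlying undirected graph. So the threshold that excludes self-loops is NP-hard to compute. In contrast, Algorithm 1 and Theorem 1 decide in polynomial time whether a rational $\epsilon$ excludes all cycles. The final test is exact, since bit lengths grow only linearly under iteration of (1).

(2) A learned $W^c$ has real entries. If its positive entries form a DAG $D$ and are at most $M$, then every $\epsilon\ge M\tau(D)$ is safe.

(3) For entries in $[0,1]$, the weighted threshold can also be approximated. The reduction to two clusters in Lemma 1 holds for any matrix and any $\epsilon$. Rounding the mixing weights to multiples of $1/L$ changes each $w(p_i,p_{i+1})$ by at most $1/L$. A bottleneck cycle computation on at most $K^2(L+1)$ vectors thus gives the threshold within $1/L$.

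## IV. Related Work

**Relation with causal discovery.** Causer [1] applies the acyclicity constraint of NOTEARS [2] to the cluster graph, and chooses $\epsilon$ by grid search. Low-rank causal graphs are also studied in [3], [4]. In the factor graphs of Lopez et al. [4], edges come from a Boolean matrix product, and acyclicity can be checked on the small graph of factors. Our results describe what replaces this equivalence when edges come from thresholding a mixture.

**Relation with nontransitive dice.** Cycles of independent random variables go back to Steinhaus and Trybuła [5], Usiskin [6] and Trybuła [7], and the limiting bound $3/4$ is classical. The optimum for $n$ variables with unrestricted values is $\pi_n$; see Bogdanov [8] and Komisarski [9], with further developments in [10], [11]. The first branch of (1), its trigonometric solution and the extremal cycle on $H_{1,n}$ belong to this literature, so the sharpness of (10) is classical. The new part of (10) is the upper bound for cycles of every length. The closest result that we know is by Genkin [12, Theorem 1.5], who shows that cycles of dice with the minimal uniform winning advantage use at least five values. That lower bound follows from (10) with $K=4$. We know of no earlier determination of the threshold for a general DAG.

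**Relation with extremal graph theory.** Reducing supports by linear dependence is a standard step in the density Turán problem, used by Bondy et al. [13] and Nagy [14]. The constants $\pi_n$ also appear there, as critical densities of cycles. In that problem the cycle length is fixed and the host graph varies. Here the host is fixed and the length is free, which brings in the second branch of (1) and the other fractions.

**Relation with dynamics and energy constraints.** The map $f_\epsilon$ is a circle homeomorphism with breaks, a class studied by Vul and Khanin [16]. Locking at rational rotation numbers is a familiar feature of such maps, and Lemma 4 proves the precise form that we need. For a translation, Definition 2 is a one-player energy problem of the kind studied by Bouyer et al. [17], and the window condition is a burstiness constraint in the sense of Cruz [18].

## V. Examples

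The values in this section follow from the theorems. No model was trained.

### A. Comparison of Cluster Graphs

**Table II. Exact thresholds**

| Graph | Clusters | Rate | Equation | $\tau$ |
|---|---|---|---|---|
| directed path | $\ge3$ | $1/2$ | $2\tau=1$ | 0.5000 |
| $H_{2,5}$ | 9 | $2/5$ | $\tau^3=(1-\tau)^2$ | 0.5698 |
| $H_{1,3}$ | 5 | $1/3$ | $\tau^2=1-\tau$ | 0.6180 |
| $H_{2,7}$ | 13 | $2/7$ | $\tau(1-\tau)^2=(2\tau-1)^2$ | 0.6431 |
| $H_{1,4}$ | 7 | $1/4$ | $3\tau=2$ | 0.6667 |

The graph $H_{1,3}$ is the example of Section I. The second and fourth rows lie strictly between classical constants. For instance, in the second row the orbit of $0$ is
$$0,\quad c,\quad c/\tau,\quad2-\tau^2/c,\quad1+c^2/\tau^2,\quad2,$$
where $c=1-\tau$, and the last step requires $c^2/\tau^2=\tau$.

The first row holds for every DAG with $h\ge3$ that has integer grades increasing by one along each edge. This includes all orientations of trees with $h\ge3$. Indeed, as in the proof of Theorem 2, a closed walk of rate below $1/2$ would raise the grade at every move, which is impossible.

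### B. Parameter Analysis

In [1], $\epsilon$ is selected from $\{0.1,\dots,0.9\}$, and $K$ ranges from $2$ to $100$. Table III gives the smallest value on this grid that is safe for every binary cluster DAG.

**Table III. Worst cases**

| $K$ | 2 | 3–4 | 5–6 | 7–8 | 9–10 | 11–12 | $\ge13$ |
|---|---|---|---|---|---|---|---|
| largest $\tau$ | 0.25 | 0.5 | 0.6180 | 0.6667 | 0.6920 | 0.7071 | $<0.75$ |
| safe grid value | 0.3 | 0.5 | 0.7 | 0.7 | 0.7 | 0.8 | 0.8 |

For a particular graph, Algorithm 1 may certify a much smaller value.

## VI. Conclusion, Limitation and Future Work

**Conclusion.** We have determined when an acyclic cluster graph forces an acyclic item graph. The threshold is a universal function of one rational invariant, which is computable in polynomial time. Every rational in $(0,1/2]$ occurs, and the unit fractions give the classical constants of nontransitive dice.

**Limitation and Future Work.** Our guarantee covers all assignments, so a trained model may be acyclic below its threshold. How often this happens is an empirical question. The exact formula is for binary cluster graphs, and for real weights we give only a safe bound and an additive approximation. Finally, acyclicity does not by itself make the learned edges causal. Conditions under which the cluster-level objective identifies the item graph remain to be found.
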